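\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RDF}{\mathrm{RDF}}
\newcommand{\RDP}{\mathrm{RDP}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}

\title{\large\bf A decision algorithm for a fragment of real analysis with second derivatives,\\
and two undecidable extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the decidable theory $\RDF$ of Cantone and Cincotti with polynomial
bounds on individual functions and on their first and second derivatives, and
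with strict and non-strict comparisons of functions, over arbitrary intervals.
A second, disjoint set of functions may occur in linear combinations, with
affine functions in place of polynomials. We prove that satisfiability is
decidable over each class $C^r$, $1\le r\le\infty$; for $r=1$, second-order
bounds are read as convexity conditions. In fact the functional variables can be
eliminated, leaving a formula of Tarski's theory of reals.

Satisfiability becomes undecidable if constant bounds are allowed on third
derivatives of individual functions, or on second derivatives of sums and
differences of two functions.

\smallskip
\noindent{\bf Key words:} Decision procedures, Elementary real analysis,
Constrained interpolation, Undecidability.

\noindent{\bf MS Classification 2020:} {\bf 03B25}, 03D35, 26A51, 41A29.
\end{abstract}

\section{Introduction}

A proof assistant for real analysis benefits from every class of statements that
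it can settle unaided. The basic such class is Tarski's first-order theory of
the ordered field of reals, which has effective quantifier elimination
\cite{Tarski}. Many routine arguments, however, concern unknown functions whose
values and derivatives are bounded over whole intervals, and so lie outside it.

Decidable quantifier-free theories of continuous functions, with comparison,
monotonicity and convexity predicates, were given in \cite{CFOS,CCG}. Cantone and
Cincotti \cite{CC} introduced the theory $\RDF$ of $C^1$ functions, in which one
may also bound a first derivative by a number over a closed interval. Their main
theorem is that $\RDF$ has a decidable satisfiability problem. Buriola, Cantone,
Cincotti, Omodeo and Spart\`a enriched this theory in \cite{B20}, and added sums
and scalar multiples of functions in \cite{B23}. In \cite{B24} they proposed
adaptations of their algorithms to languages $\RDF^n$, which have sums and
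derivatives up to order $n$ and are interpreted over $C^n$. They also raised the
question of a decidable language $\RDF^\infty$. When derivatives are only
evaluated at finitely many points, Ratschan \cite{Ratschan} proved decidability
for all orders and for functions of several variables. On the analytic side,
Jiang and Luli \cite{JL} study monotone interpolation by one function with
control of its second derivative.

\smallskip
In this paper we consider a language $\RDP^r$ (Reals with Differentiable
functions and Polynomial bounds), interpreted over $C^r$, $1\le r\le\infty$. We
prove that its \emph{separated} formulae have a decidable satisfiability problem
(Theorem~\ref{thm:main}). In such a formula the functions are of two kinds.
Those of the first kind may be compared with one another. Each of them, and its
first two derivatives, may also be bounded by polynomials with unknown
coefficients. Those of the second kind may occur in linear combinations as in
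\cite{B23}. Point values of derivatives of all orders up to $r$ are unrestricted.
The languages of \cite{CC} and \cite{B23} are special cases, and our proof does
not use their decision algorithms.

We then show that both bounds on third derivatives and bounds on second
derivatives of sums lead to undecidability (Theorem~\ref{thm:undec}). For $\RDF$
extended with derivatives up to order $n$, and interpreted over $C^n$, this gives
a complete classification.
\begin{center}
\begin{tabular}{l|ccc}
 & $n=1$ & $n=2$ & $n\ge3$\\ \hline
without sums & decidable \cite{CC} & decidable (Thm.~\ref{thm:main}) & undecidable (Thm.~\ref{thm:undec})\\
with sums & decidable \cite{B23} & undecidable (Thm.~\ref{thm:undec}) & undecidable (Thm.~\ref{thm:undec})
\end{tabular}
\end{center}
In particular, the programme of \cite{B24} cannot be completed for any $n\ge2$,
nor for $n=\infty$.

The algorithm of \cite{CC} compares derivatives with slopes of chords. Once
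second derivatives are bounded, a function can no longer be kept close to its
chords. Our main step is to show that ordered functions can instead be replaced,
all at once and without disturbing their order, by splines with a computable
number of pieces. Several tools are borrowed. The normalization follows
\cite{CFOS,CC}. Lemma~\ref{lem:envelope} uses envelopes in the spirit of
generalized convexity \cite{Beckenbach}, and Lemma~\ref{lem:dense} uses a double
regularization akin to that of Lasry and Lions \cite{LL}. The undecidability
proof rests on self-similar trajectories with infinitely many switches, a
phenomenon known in optimal control as chattering \cite{Fuller,Robbins,Wang}. We
prove their rigidity with a spline kernel, as is done for Landau's problem in
\cite{Schoenberg}. The passage from approximate integers to Diophantine
equations follows Richardson \cite{Richardson}.

\smallskip
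Section~\ref{sec:theory} defines the language, and Section~\ref{sec:norm} reduces
formulae to problems on single intervals. Section~\ref{sec:splines} constructs
spline models. Section~\ref{sec:algo} gives the decision algorithm and its
correctness proof. Section~\ref{sec:undec} treats the undecidable extensions, and
the last section lists open problems.

\section{The $\RDP$ theory}\label{sec:theory}

Fix $r\in\{1,2,\dots,\infty\}$. There are numerical variables $x,y,\dots$,
functional variables $f,g,\dots$, and a symbol $\xi$ for the identity function.

\begin{definition}
\emph{Numerical terms} are built from numerical variables and rational constants
by $+,-,\cdot$ and by the applications $D^k[f](t)$, where $t$ is a numerical term
and $k$ is an integer with $0\le k\le r$. A \emph{polynomial term} has the form
$t_0+t_1\xi+\dots+t_d\xi^d$. A \emph{functional term} has the form
$t_1f_1+\dots+t_mf_m+p$, with $p$ a polynomial term. All coefficients $t_i$ are
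numerical terms.
\end{definition}

Division of numerical terms can be eliminated as in \cite{CC}. An
\emph{interval} $A$ has numerical terms or $\pm\infty$ as ends, and may be open
or closed at each finite end.

\begin{definition}
An \emph{$\RDP^r$-formula} is a propositional combination of atoms $t_1=t_2$,
$t_1>t_2$ and of the following \emph{interval atoms}, where $\ff$ is a functional
term:
\[
\begin{array}{lll}
(D^k[\ff]\ge0)_A, & (D^k[\ff]>0)_A & \text{(of order $k$, where $0\le k\le\min(r,2)$)},\\
\mathrm{Up}(\ff)_A, & \mathrm{Strict\_Up}(\ff)_A & \text{(of order 1)},\\
\mathrm{Convex}(\ff)_A, & \mathrm{Strict\_Convex}(\ff)_A & \text{(of order 2)}.
\end{array}
\]
An \emph{interpretation} assigns reals to the numerical variables and members of
$C^r(\R)$ to the functional variables. An atom in the first row is true if its
inequality holds at every point of $A$. The other four atoms state that $\ff$ is,
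respectively, nondecreasing, strictly increasing, convex, and strictly convex on
$A$. A \emph{model} of a formula is an interpretation that makes it true.
\end{definition}

The relations $\le,<,=$ and the predicates Down and Concave are obtained by
changing signs and taking conjunctions. For a polynomial term $p$, we write
$(D^k[\ff]\ge p)_A$ for $(D^k[\ff-P]\ge0)_A$, where $P$ is a $k$-fold
antiderivative of $p$. We omit $D^0$.

\begin{definition}
An interval atom is \emph{simple} if its functional term has the form $\pm f+p$,
or if it has order $0$ and its functional term has the form $f-g$. It is
\emph{affine} if the polynomial part of its functional term has degree at most
$1$. A formula is \emph{separated} if its functional variables can be divided
into two sets so that the functional term of each interval atom combines
variables of only one set, the atom being simple for the first set and affine for
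the second. No restriction is placed on numerical terms.
\end{definition}

All interval atoms of $\RDF$ are simple, and all those of \cite{B23} are affine.
So the formulae of both languages are separated $\RDP^1$-formulae. Separated
formulae are closed under negation, so a satisfiability test also decides
validity. Here are two valid separated formulae, for $r\ge2$.

\begin{example}
With $A=(-\infty,+\infty)$, Landau's inequality on the line reads
\[
(-a\le f\le a)_A\wedge(-b\le D^2[f]\le b)_A\ \longrightarrow\ D[f](x)^2\le2ab .
\]
\end{example}

\begin{example}
With $A=[0,+\infty)$, a polynomial bound gives a discriminant inequality:
\[
(f\ge0)_A\wedge(D^2[f]\le6\xi)_A\ \longrightarrow\ 4\,D[f](0)^3+27f(0)^2\ge0 .
\]
\end{example}

\section{The normalization process}\label{sec:norm}

Let $\varphi$ be a separated formula, and let $d\ge2$ bound the degrees of its
polynomial terms. If $r$ is finite, put $\rho=r$. If $r=\infty$, let $\rho\ge d$
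be an integer that bounds all orders of differentiation in $\varphi$. The
\emph{$j$-jet} of a function at a point is the list of its derivatives of orders
$0,\dots,j$ there. Second derivatives of $C^1$ functions, and inequalities between
them, are understood in the sense of distributions.

\begin{definition}
A \emph{constraint} $\nu$ consists of a linear form $\ell_\nu$ on $\R^m$, a
polynomial $P_\nu$ of degree at most $d$, and an order $k_\nu\in\{0,1,2\}$. Its
\emph{slack} on an $\R^m$-valued map $F$ is
\[
s_\nu(F)=(\ell_\nu F-P_\nu)^{(k_\nu)} .
\]
Given finitely many constraints, a map is \emph{admissible} on an interval if it
is $C^1$ and all its slacks are nonnegative there.
\end{definition}

\begin{definition}
An \emph{interval problem} consists of an interval $I=(\alpha,\beta)$ with at
least one finite end, a $\rho$-jet at each finite end, and finitely many
constraints. Some constraints of order at most $\rho$ may be marked
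\emph{strict}, and some of order $1$ or $2$ may be marked \emph{semistrict}. A
\emph{solution} is an admissible $F\in C^\rho(\bar I,\R^m)$ with the given jets,
whose strict slacks are positive throughout $I$, and whose semistrict slacks do
not vanish identically on any nonempty open subinterval.

The problem is \emph{affine} if all $P_\nu$ have degree at most $1$. It is
\emph{simple} if, writing $F=(u_1,\dots,u_m)$, each constraint has one of the
forms $u_i\le u_j$, $u_i^{(k)}\le Q^{(k)}$, $u_i^{(k)}\ge Q^{(k)}$. We call these
$Q$ the \emph{bounding polynomials}.
\end{definition}

We transform $\varphi$ in four steps. New numerical variables are understood
existentially.
\begin{enumerate}
\item Name numerical subterms by new variables, so that all coefficients,
arguments and finite interval ends are variables. Pass to disjunctive normal
form, and treat each disjunct as a separate case.

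\item Replace each negated interval atom by a condition on new points of its
interval. One point witnesses the failure of a pointwise inequality, two that of
(strict) monotonicity, and three that of (strict) convexity.

\item Call \emph{nodes} the number $0$, all arguments, and all finite interval
ends. Split into cases according to their order, ties included. The nodes divide
the line into open \emph{elementary intervals}.

\item Introduce variables for the $\rho$-jets of all functions at all nodes, and
substitute them for the applications. Replace each interval atom by its
restrictions to the elementary intervals contained in its interval $A$. For a
pointwise atom, add the corresponding inequalities at the nodes in $A$.
\end{enumerate}

Step 4 is correct because a continuous function that is (strictly) monotone in
the same direction on adjacent open intervals is so on the closure of their
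union. For convexity, apply this to the derivative. Strict monotonicity and
strict convexity become semistrict constraints. Solutions on adjacent intervals
share a $\rho$-jet, so they join to a $C^\rho$ map. We have proved the following.

\begin{lemma}\label{lem:norm}
Each case consists of algebraic conditions and, for every elementary interval,
one simple and one affine interval problem. Values of the numerical variables of
$\varphi$ extend to a $C^\rho$ model if and only if, in some case and for some
values of the new variables, the algebraic conditions hold and all the interval
problems are solvable.\qed
\end{lemma}

\section{Spline models}\label{sec:splines}

In this section the marks on constraints play no role. A \emph{spline} is a $C^1$
map with finitely many polynomial pieces of degree at most $d$. For affine
problems we take $d=2$. We shall use the following evident fact.
\begin{itemize}
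\item[(P)] Let $g$ be nondecreasing on an open interval. Let $h$ be continuous,
equal to $g$ outside an open set, and nondecreasing on each component of that
set. Then $h$ is nondecreasing.
\end{itemize}

The first lemma applies a single order-preserving operator to several convex
functions.

\begin{lemma}\label{lem:envelope}
Let $\Phi,w_1,\dots,w_m$ be convex $C^1$ functions on $J=[a,b]$. There are convex
$C^1$ functions $v_i\le w_i$ on $J$ such that:
\begin{enumerate}
\item[(a)] $v_i=w_i$ at $a$ and $b$, and $v_i'=w_i'$ wherever $v_i=w_i$;
\item[(b)] $w_i\le w_j$ implies $v_i\le v_j$;
\item[(c)] $\Phi-v_i$ is convex on each component of $\{v_i<w_i\}$;
\item[(d)] $v_i=w_i$ if $w_i$ is affine or $w_i-\Phi$ is convex;
\item[(e)] for each $i$, $J$ can be divided into at most $6m$ intervals, on each
of which $v_i$ is affine or $v_i-\Phi$ is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
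Let $\sigma_1<\dots<\sigma_n$ be the distinct numbers among all the $w_i'(a)$ and
$w_i'(b)$, so that $n\le2m$. If $n=1$, all $w_i$ are affine and we take $v_i=w_i$.
Otherwise, for $1\le j<n$, let $\Psi_j$ be the set of all $\psi\in C^1(J)$ with
\[
\psi'=\min\{\sigma_{j+1},\max\{\sigma_j,\Phi'+c\}\}
\]
for some constant $c$. These functions are convex, $\Phi-\psi$ is convex, and the
difference of two members of $\Psi_j$ is monotone. The set $\Psi_j$ contains all
affine functions of slope $\sigma_j$ or $\sigma_{j+1}$. By continuity in $c$, any
two points over $J$ whose chord has slope in $[\sigma_j,\sigma_{j+1}]$ lie on the
graph of a member of $\Psi_j$.

Fix $w=w_i$. Call $\psi\in\bigcup_j\Psi_j$ a \emph{competitor} if $\psi\le w$ on
$J$, and let $v=v_i$ be the supremum of the competitors. It is attained at each
point, since $c$ may be confined to a compact interval. Thus $v$ is convex and
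Lipschitz, $v\le w$, and (b) holds. At a point where $w'$ equals some $\sigma_j$,
the tangent to $w$ is a competitor, so $v$ and $w$ have the same $1$-jet. This
applies at $a$ and $b$, and it settles the case of affine $w$. At any interior
point with $v=w$, the convex function $v\le w$ is differentiable and $v'=w'$.

Suppose that $w$ is not affine. Divide $J$ into intervals $J_j=[x_j,x_{j+1}]$
with $w'(x_j)=\sigma_j$, where $j$ runs through consecutive indices. On $J_j$, a
competitor from a family of smaller index lies below the tangent at $x_j$, and
one from a family of larger index lies below the tangent at $x_{j+1}$. So only
competitors in $\Psi_j$ matter on $J_j$. The slopes of $v$ there lie in
$[\sigma_j,\sigma_{j+1}]$.

Let $x\in J_j$ satisfy $v(x)<w(x)$, and take $y<x<z$ in $J_j$ close to $x$. We
claim that some competitor $\psi\in\Psi_j$ equals $v$ at both $y$ and $z$. Let
$\psi_y,\psi_z\in\Psi_j$ be competitors attaining $v(y)$ and $v(z)$. If neither
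has the required property, take any $\psi\in\Psi_j$ that equals $v$ at $y$ and
$z$. Then $\psi_z-\psi$ is negative at $y$ and zero at $z$, so it is
nondecreasing. Hence $\psi\le\psi_z\le w$ to the right of $z$. Likewise
$\psi\le w$ to the left of $y$. On $[y,z]$ we have $\psi\le w$ if $z-y$ is small,
as the slopes are uniformly bounded. This proves the claim. Every other
competitor in $\Psi_j$ is at most $\psi$ at $y$ and $z$, hence on $[y,z]$. So
$v=\psi$ on $[y,z]$. This gives (c). It also shows that the convex function $v$
is differentiable everywhere, hence $C^1$, and (a) follows.

For (e), note that $v$ is affine on the parts of $J_j$ where $v'=\sigma_j$ and
where $v'=\sigma_{j+1}$. At a point between them, an optimal competitor has slope
strictly between $\sigma_j$ and $\sigma_{j+1}$, so it locally equals $\Phi$ plus
an affine function. Thus $v-\Phi$ has a local supporting line at every point of
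this middle interval, and is convex on it.

For (d), let $w-\Phi$ be convex and $x\in J_j$. Take $\psi\in\Psi_j$ with
$c=w'(x)-\Phi'(x)$ and $\psi(x)=w(x)$. To the right of $x$ we have
$w'\ge\Phi'+c\ge\sigma_j$, so $w'\ge\psi'$. Symmetrically, $w'\le\psi'$ to the
left. Hence $\psi$ is a competitor and $v(x)=w(x)$.
\end{proof}

\begin{lemma}\label{lem:levels}
Let $\kappa_0,\dots,\kappa_l$ be continuous on a compact interval $J$, with
$\kappa_0>\dots>\kappa_l$ in its interior; call them \emph{levels}. Let
$u_1,\dots,u_m\in C^1(J)$ satisfy $\kappa_l\le u_i''\le\kappa_0$. There are
$\tilde u_i\in C^1(J)$, with the same $1$-jets as the $u_i$ at both ends, such
that:
\begin{enumerate}
\item[(a)] $J$ can be divided into at most $(12m^4)^l$ intervals, on each of
which every $\tilde u_i''$ is a level;
\item[(b)] $u_i\le u_j$ implies $\tilde u_i\le\tilde u_j$;
\item[(c)] if $Q''$ is a level and $k\in\{1,2\}$, each inequality
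$u_i^{(k)}\le Q^{(k)}$ or $u_i^{(k)}\ge Q^{(k)}$ that holds on $J$ also holds for
$\tilde u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $l$, the case $l=0$ being trivial. Let $K''=\kappa_0$ and
$\Phi''=\kappa_0-\kappa_1$. Apply Lemma~\ref{lem:envelope} to $w_i=K-u_i$, and put
$\hat u_i=K-v_i$. This preserves the order and the $1$-jets at the ends.

It also preserves the inequalities in (c). On a component of
$\{\hat u_i\ne u_i\}$ we have $\kappa_1\le\hat u_i''\le\kappa_0$, and
$\hat u_i'=u_i'$ at its ends. So $\hat u_i'-Q'$ is monotone there, which settles
$k=1$. Lower bounds $u_i''\ge\kappa_j$ with $j\ge1$ are preserved by (P). The upper
bound $\kappa_0$ holds because $v_i$ is convex. In the remaining cases
$u_i''=\kappa_0$ or $u_i''\le\kappa_1$, and then $\hat u_i=u_i$.

By Lemma~\ref{lem:envelope}(e), $J$ can be divided into at most $6m^2$ intervals
on each of which every $\hat u_i$ is either \emph{finished}, meaning
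$\hat u_i''=\kappa_0$, or \emph{unfinished}, meaning $\hat u_i''\le\kappa_1$. A
finished function minus an unfinished one is convex. Divide each interval into at
most $2m^2$ parts, so that all these differences are monotone on each part. On
each part, apply the induction hypothesis to the unfinished functions, with levels
$\kappa_1,\dots,\kappa_l$.

Afterwards, a finished function minus an unfinished one is still convex and has
the same $1$-jets at the ends of the part. So it is still monotone, with the same
end values, and (b) follows. Finally, let $Q''=\kappa_0$. For an unfinished
function, $\tilde u_i'-Q'$ is monotone with unchanged end values, and
$\tilde u_i''\le Q''$. This gives the cases of (c) not covered by the induction
hypothesis.
\end{proof}

When we treat a simple problem below, we adjoin its bounding polynomials $Q$ to
the list of components, and include their second derivatives among the levels.
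Lemma~\ref{lem:levels} leaves these components unchanged, by (c) and the equality
of $1$-jets. It therefore preserves admissibility. A \emph{crossing} is a zero of
a nonzero difference of two of the $Q''$.

For affine problems we use \emph{rounding}. Suppose that a continuous piecewise
affine map, with finitely many pieces, has nonnegative slacks. Near each corner,
replace its value at $x$ by its mean over $[x-\eta,x+\eta]$, with $\eta$ small.
Averaging commutes with differentiation and fixes affine functions. So the result
is an admissible quadratic spline.

\begin{lemma}\label{lem:bounded}
For a simple or affine problem, one can compute a number $N$ from $m$, $d$ and
the number of constraints, with the following property. Every admissible spline
on a compact interval can be replaced by an admissible spline with at most $N$
pieces and the same $1$-jets at both ends.
\end{lemma}

\begin{proof}
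For a simple problem, cut at the crossings, whose number is computably bounded.
Apply Lemma~\ref{lem:levels} on each part. The levels are the distinct $Q''$ and
$\pm M$, for a large constant $M$.

For an affine problem, let $W$ be the given quadratic spline on $[a,b]$. For small
$\eps$, consider the polygon whose values at $a,a+\eps,a+2\eps,b-2\eps,b-\eps,b$
are
\[
W(a),\quad W(a)+\eps W'(a),\quad W(a+2\eps),\quad W(b-2\eps),\quad
W(b)-\eps W'(b),\quad W(b).
\]
Its slopes are $W'(a)$, $W'(a+2\eps)$, the mean of $W'$ over $[a+2\eps,b-2\eps]$,
$W'(b-2\eps)$ and $W'(b)$. So it satisfies the constraints of orders $1$ and $2$.
A slack of $W$ of order $0$ is positive at $a$ or has nonnegative derivative
there, and symmetrically at $b$. So the constraints of order $0$ hold at all six
vertices, and hence everywhere. Rounding gives nine pieces.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $F$ be admissible on $\bar I$ for a simple or affine problem. Then $F$ is the
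limit, in $C^1$ on compact subsets of $I$, of admissible splines $W$ on $\bar I$
with the following property. If $\alpha$ is finite, then $W(\alpha)=F(\alpha)$ and
\[
\ell_\nu\bigl(W'(\alpha)-F'(\alpha)\bigr)\ge0\qquad\text{whenever }k_\nu=2,
\]
with equality if $s_\nu(F)$ vanishes near $\alpha$. The same holds at a finite
$\beta$, with the inequality reversed.
\end{lemma}

\begin{proof}
By symmetry, assume that $\alpha$ is finite.

\emph{Affine problems.} Let $T=\beta$ if $\beta$ is finite, and let $T$ be large
otherwise. Interpolate $F$ by a polygon on a fine partition of $[\alpha,T]$. If
$\beta=+\infty$, continue it by a ray whose slope $\sigma$ satisfies
\[
\ell_\nu\sigma\ge P_\nu'\quad(k_\nu\le1),\qquad
\ell_\nu\sigma\ge\ell_\nu F'(T)\quad(k_\nu=2).
\]
Such a $\sigma$ exists. Indeed, the chord slopes of $F$ over $[T,T']$ satisfy these
inequalities up to errors that tend to $0$ as $T'\to\infty$, and the right-hand
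sides for which a system of non-strict linear inequalities is solvable form a
closed set. The polygon has nonnegative slacks, and we round it. The conditions at
the ends follow from the convexity of $\ell_\nu F$ for $k_\nu=2$.

\emph{Simple problems, step 1: bounding the second derivatives.} Let
$\lambda\ge1$. Choose a continuous function $M\ge1$ on $\bar I$ such that
$M\ge1+|Q''|$ for all bounding polynomials, and
\[
M(x)>2\lambda|u_i'(y)|\qquad\text{for all $i$ and all $x,y\in\bar I$ with }|x-y|\le1 .
\]
Let $K''=M$. For each component $u$, let $v-K$ be the least concave majorant of
$u-K$. If $\beta=+\infty$, then $(u-K)'\to-\infty$, so the majorant is finite and
the contact set $\{v=u\}$ is unbounded. As usual for concave majorants, $v$ is
$C^1$, it equals $u$ at the finite ends, and $v'=u'$ at interior contact points.
On a component $(y,z)$ of $\{v>u\}$ we have
\[
v''=M,\qquad v'(y)\ge u'(y),\qquad v'(z)\le u'(z).
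\]
Hence $\int_y^zM\le|u'(y)|+|u'(z)|$, which forces $z-y<1/\lambda$. Also
$u'(y)\le v'\le u'(z)$ on $(y,z)$. So $v\to u$ locally in $C^1$ as
$\lambda\to\infty$.

This operation preserves order. It fixes the bounding polynomials and every
component subject to an upper bound of order $2$. It preserves lower bounds of
order $2$ by (P). It preserves bounds of order $1$ because, on $(y,z)$, the
increasing function $v'-Q'$ lies between $(u'-Q')(y)$ and $(u'-Q')(z)$. We have
$v'(\alpha)\ge u'(\alpha)$. If $u''=Q''$ near $\alpha$, then $u-K$ is concave
there, and the bound on $z-y$ gives $v=u$ near $\alpha$ for large $\lambda$. The
situation at a finite $\beta$ is symmetric.

Now apply the mirror operation, using convex minorants, a new large $\lambda$,
and a function $M_1\ge M$. It fixes every component subject to a lower bound of
order $2$, and preserves $v''\le M$ by (P). We obtain an admissible approximation
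of $F$ that satisfies the conditions at the ends. We again call its components
$u_i$; they satisfy $|u_i''|\le M_1$.

\emph{Step 2: a polynomial tail, if $\beta=+\infty$.} Let $T$ be large and beyond
all crossings. Apply Lemma~\ref{lem:levels} on $[T,T']$, with the distinct $Q''$
and $\pm M_1$ as levels, and let $T'\to\infty$. Along a subsequence, the boundedly
many division points converge in $[T,+\infty]$ and the assignment of levels to
pieces is constant. The $1$-jet at $T$ is fixed. So the maps converge locally in
$C^1$ to an admissible map on $[T,\infty)$, which we substitute for the old one.
On some half-line, every $u_i''$ is now a single level.

For a large $T_1$, keep the $1$-jets at $T_1$ and replace the levels $\pm M_1$ on
$[T_1,\infty)$ by $\pm C(1+x-T_1)^{d-2}$, with $C$ so large that this dominates
every $|Q''|$. Each constraint has the form $u_i^{(k)}\le u_j^{(k)}$, since the
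bounding polynomials are among the components. The difference $u_j-u_i$ changes
only if the two levels are distinct and one of them is $\pm M_1$. Then
admissibility forces the old difference to have second derivative at least $1$. So
its value and slope at $T_1$ are positive, if $T_1$ is large. The new difference is
convex, so the constraint still holds.

\emph{Step 3: the compact part.} On $[\alpha,\beta]$, or on $[\alpha,T_1]$, all
$|u_i''|$ are now less than a constant $M_0$. Apply Lemma~\ref{lem:levels}, with
the distinct $Q''$ and $\pm M_0$ as levels, on each interval of a fine partition
that contains the crossings. The result is an admissible spline with unchanged
$1$-jets at the partition points. Its $C^1$ distance from the previous map tends
to $0$ with the mesh.
\end{proof}

\section{The decision algorithm}\label{sec:algo}

The splines above are only $C^1$, and they ignore strictness. The next two lemmas
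restore smoothness and strictness. They hold for arbitrary finite sets of
constraints.

\begin{lemma}\label{lem:germ}
Let $F\in C^\rho$ be admissible on a right neighbourhood of $x$. Then some
polynomial map of degree at most $\max(d,\rho)$, with the same $\rho$-jet at $x$,
is admissible on a right neighbourhood of $x$. The same holds on the left.
\end{lemma}

\begin{proof}
Take $x=0$. Let $T$ be the Taylor polynomial of $F$ of order $\rho$, and put
$h_\nu=\ell_\nu F-P_\nu$. Suppose that $h_\nu^{(j)}(0)\ne0$ for some $j$ with
$k_\nu\le j\le\rho$. The first such derivative is positive, so every polynomial
map with this $\rho$-jet satisfies $\nu$ for small $t>0$. Discard these
constraints.

For each remaining $\nu$, the Taylor polynomial of $h_\nu$ of order $\rho$ has only
terms of degree less than $k_\nu$. Since $h_\nu^{(k_\nu)}\ge0$, it lies below
$h_\nu$. Let $R_\nu$ be the sum of the terms of $P_\nu$ of degree greater than
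$\rho$. Then $y=F(t)-T(t)$ solves the system $\ell_\nu y\ge R_\nu(t)$, for small
$t>0$.

A minimal face of a nonempty polyhedron is the solution set of linearly
independent equations taken from its defining inequalities. Fix a linear right
inverse for each independent set of the $\ell_\nu$. One of these finitely many
maps produces a solution for a sequence of values $t\downarrow0$. It gives a
polynomial map $Y$, of degree at most $d$ and divisible by $t^{\rho+1}$, with
$\ell_\nu Y-R_\nu\ge0$ along that sequence. Each of these polynomials is zero or
has positive lowest coefficient. Hence
$s_\nu(T+Y)=(\ell_\nu Y-R_\nu)^{(k_\nu)}\ge0$ for small $t>0$. The statement on the
left follows by reflection.
\end{proof}

Call a slack \emph{locally positive} on an open interval if it is bounded below by
a positive constant near each point.

\begin{lemma}\label{lem:smooth}
Let $(a,b)$ have at least one finite end, and divide the constraints into
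\emph{tight} and \emph{free} ones. Let $W$ be $C^1$ on the closure of $(a,b)$, with
tight slacks zero and free slacks locally positive on $(a,b)$. At each finite end,
let a polynomial map $G$ be given such that:
\begin{enumerate}
\item[(i)] $G$ is admissible on the part of $(a,b)$ near that end, and its tight
slacks vanish identically;
\item[(ii)] $G=W$ at that end;
\item[(iii)] for $k_\nu=2$, the value of $\ell_\nu(W'-G')$ at that end is
nonnegative at $a$, nonpositive at $b$, and zero if $\nu$ is tight.
\end{enumerate}
Then there is a $C^\infty$ map $F$ on the closure of $(a,b)$, with tight slacks
zero and free slacks positive on $(a,b)$, such that $F-G$ vanishes to infinite
order at each finite end.
\end{lemma}

\begin{proof}
For tight $\nu$, the function $\ell_\nu(W-G)$ has zero $k_\nu$-th derivative, and
its lower derivatives vanish at the end in question. So $W-G$ takes values in the
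common kernel $V$ of the tight forms. Subtract one of the maps $G$ from all the
maps, and adjust the $P_\nu$ accordingly. All maps are now $V$-valued, and every
$V$-valued map has zero tight slacks. We may therefore assume that all constraints
are free.

Consider a finite end, say $a=0$. Fix $t_0\in(0,b)$ and put $v=W(t_0)-G(t_0)$. If
$s_\nu(G)\equiv0$, then $\ell_\nu(W-G)$ has a locally positive $k_\nu$-th
derivative, and its lower derivatives at $0$ are nonnegative. So $\ell_\nu v>0$.
Put $\hat G=G+e^{-1/t}v$ and $\sigma_\nu=s_\nu(\hat G)$. For small $\eta$, each
$\sigma_\nu$ is positive on $(0,3\eta]$, and is either positive at $0$ or
increasing on $[0,3\eta]$.

Let $H=W-\hat G$ for $t\ge0$, and $H=0$ for $t<0$. For $0<\lambda<1/2$ and
$0<\eps<\eta/2$, put
\[
Y(t)=\hat G(t)+(1-\lambda)H(t-\eps).
\]
This map equals $\hat G$ on $[0,\eps]$, and is $C^1$ except for a possible corner
at $\eps$. By (iii), the corner contributes a nonnegative point mass to each slack
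of order $2$. Thus on $(0,3\eta)$,
\[
s_\nu(Y)(t)\ \ge\ \bigl[\sigma_\nu(t)-(1-\lambda)\sigma_\nu(t-\eps)\bigr]
+(1-\lambda)s_\nu(W)(t-\eps),
\]
where the shifted terms are zero for $t\le\eps$. Given $\lambda$, the bracket is at
least $\lambda\sigma_\nu(t)/2$ for all small $\eps$, by monotonicity or by uniform
continuity. So the slacks of $Y$ are locally positive. On $[\eta,2\eta]$, the last
term has a positive lower bound independent of $\lambda$ and $\eps$. Moreover,
$Y\to W$ in $C^1[\eta,2\eta]$ as $\lambda,\eps\to0$.

For a locally finite smooth partition of unity $(\chi_n)$, maps $Y_n$, and any
comparison map $Z$, Leibniz's rule gives
\begin{equation}\label{eq:glue}
s_\nu\Bigl(\sum_n\chi_nY_n\Bigr)=\sum_n\chi_ns_\nu(Y_n)
+\sum_n\sum_{j=1}^{k_\nu}\binom{k_\nu}{j}\chi_n^{(j)}\,\ell_\nu(Y_n-Z)^{(k_\nu-j)} .
\end{equation}
Since $k_\nu\le2$, the error terms involve only $C^1$ distances on the supports of
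the $\chi_n'$. So we can pass from $Y$ to $W$ by a fixed cutoff on $[\eta,2\eta]$
and keep the slacks locally positive, if first $\lambda$ and then $\eps$ are chosen
small. Do the same at the other end, if it is finite. We obtain a map $Z$ that
equals $\hat G$ near each finite end and is $C^1$ apart from at most two corners.
Its slacks are bounded below by a positive continuous function $\delta$ on $(a,b)$.

Choose a locally finite smooth partition of unity $(\chi_n)_{n\ge1}$ on $(a,b)$,
whose members are constant near the corners. Near each finite end, let one member
equal $1$ and be supported where $Z=\hat G$; for it take $Y_n=Z$. Let the other
members have compact support, and for them take $Y_n$ to be a mollification of
$Z$. If its radius is small enough, then $s_\nu(Y_n)\ge\delta/2$ on the support of
$\chi_n$, and the $n$-th error term in \eqref{eq:glue} is at most $2^{-n-2}\delta$
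in absolute value. Then $F=\sum_n\chi_nY_n$ is as required.
\end{proof}

Now fix a simple or affine interval problem. For each finite end choose a set,
$E_\alpha$ or $E_\beta$, of constraints of order $2$. Let $S$ be the convex set of
admissible splines $W$ on $\bar I$ that satisfy the following \emph{end
conditions}. If $\alpha$ is finite, with prescribed $1$-jet $(y,y')$, then
$W(\alpha)=y$, and $\ell_\nu(W'(\alpha)-y')\ge0$ whenever $k_\nu=2$, with equality
for $\nu\in E_\alpha$. The same holds at a finite $\beta$, with the inequality
reversed.

\begin{definition}
A constraint $\nu$ is \emph{tight on} an open subinterval of $I$ if $s_\nu(W)$
vanishes there for all $W\in S$. It is \emph{tight to the right of} $x$ if it is
tight on some $(x,x+\eta)$. If $k_\nu\le1$, it is \emph{tight at} $x$ if
$s_\nu(W)(x)=0$ for all $W\in S$.

A \emph{right germ} at $x$ is a polynomial map $G$ of degree at most
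$\max(d,\rho)$, admissible on a right neighbourhood of $x$, such that
$s_\nu(G)\equiv0$ for every $\nu$ that is tight to the right of $x$. The notions on
the left are symmetric.
\end{definition}

Consider the following conditions.
\begin{enumerate}
\item[(C1)] $S\ne\emptyset$, and no strict or semistrict constraint is tight on a
nonempty open interval.
\item[(C2)] If $\alpha$ is finite, some right germ at $\alpha$ has the prescribed
$\rho$-jet, and $E_\alpha$ contains every constraint of order $2$ that is tight to
the right of $\alpha$. The symmetric condition holds at a finite $\beta$.
\item[(C3)] At every $x\in I$ there are a left germ and a right germ with a common
$\rho$-jet. For this jet, the slack at $x$ is positive for each strict constraint,
and zero for each constraint of order at most $1$ that is tight at $x$.
\end{enumerate}
Let $U_\nu$ be the open set of all $x\in I$ such that some $W\in S$ is polynomial
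near $x$ and has $s_\nu(W)(x)>0$. A constraint $\nu$ is tight on an open interval
exactly when that interval misses $U_\nu$.

\begin{lemma}\label{lem:definable}
The sets $U_\nu$ and conditions {\rm(C1)--(C3)} are defined by computable formulae
of Tarski's theory. The parameters are the ends of $I$, the prescribed jets, and
the coefficients of the constraints.
\end{lemma}

\begin{proof}
Let $W$ witness $x\in U_\nu$. Keep it on a small interval around $x$ where it is
polynomial. If $I$ is unbounded, also keep it on a distant half-line where it is
polynomial. Apply Lemma~\ref{lem:bounded} on the two remaining compact intervals.
This gives a witness in $S$ with at most $2N+2$ pieces. In the same way, the
statements ``$S\ne\emptyset$'' and ``$\nu$ is not tight at $x$'' have witnesses
with at most $2N+2$ pieces; for the latter, cut at $x$. Such splines are coded by
their knots and coefficients, and membership in $S$ is a first-order condition on
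the code. Germs are coded by their coefficients.
\end{proof}

\begin{lemma}\label{lem:criterion}
A simple or affine interval problem is solvable if and only if {\rm(C1)--(C3)}
hold for some choice of $E_\alpha,E_\beta$. If it is solvable and $\rho\ge d$, it
has a $C^\infty$ solution whose derivatives of order greater than $\rho$ vanish at
the finite ends.
\end{lemma}

\begin{proof}
\emph{Necessity.} Let $F$ be a solution. Let $E_\alpha$ consist of the constraints
of order $2$ whose slack on $F$ vanishes near $\alpha$, and define $E_\beta$
likewise. By Lemma~\ref{lem:dense}, $F$ is a limit of members of $S$, in $C^1$ on
compact subsets of $I$. So $s_\nu(F)$ vanishes on every interval, and at every
point, where $\nu$ is tight. This gives (C1) and the conditions on $E_\alpha$ and
$E_\beta$. To obtain a germ on either side of a point, adjoin the opposites of the
constraints that are tight on that side, and apply Lemma~\ref{lem:germ} to $F$.
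These germs have the $\rho$-jet of $F$, so (C2) and (C3) hold.

\emph{Sufficiency.} By Lemma~\ref{lem:definable}, each $U_\nu$ is a finite union
of open intervals. Let $X$ be the finite set of all their ends in $I$. On each
component of $I\setminus X$, a constraint $\nu$ is either tight or \emph{free},
meaning that the component lies in $U_\nu$. By (C1), all strict and semistrict
constraints are free.

Choose countably many $W_n\in S$ with two properties. First, for each $\nu$, every
point of $U_\nu$ has a neighbourhood on which some $s_\nu(W_n)$ has a positive
lower bound. Second, if $x\in X$, $k_\nu\le1$ and $\nu$ is not tight at $x$, then
some $s_\nu(W_n)(x)$ is positive. Put $W=\sum_n\lambda_nW_n$, where the positive
weights have sum $1$ and decrease so fast that the series converges in $C^1$ on
compact subsets of $\bar I$. Then $W$ is admissible and satisfies the end
conditions. On each component, its tight slacks vanish and its free slacks are
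locally positive.

At each $x\in X$, take the two germs of (C3), and add to both the affine map that
makes their $1$-jet equal to that of $W$. We check that they still satisfy (C3).
Slacks of order $2$ do not change. Suppose that $k_\nu\le1$ and $\nu$ is not tight
at $x$. Then its new slack at $x$ is $s_\nu(W)(x)>0$, and by continuity $\nu$ is not
tight on either side of $x$. Suppose instead that $\nu$ is tight at $x$. Then the
slacks of $W$ and of the old germs vanish at $x$. If $k_\nu=0$, so do their
derivatives, since $x$ is an interior minimum. In either case the added affine map
does not change this slack.

At the finite ends of $I$, take the germs of (C2). The hypotheses of
Lemma~\ref{lem:smooth} now hold on each component of $I\setminus X$. At $\alpha$
and $\beta$, hypothesis (iii) follows from the end conditions and (C2). The
resulting maps join to a $C^\rho$ map with the prescribed jets. Its strict and
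semistrict slacks are positive on $I\setminus X$, and its strict slacks are also
positive on $X$. So it is a solution.

If $\rho\ge d$, germs have degree at most $\rho$. The two germs at a point of $X$
then coincide, and the last assertion follows.
\end{proof}

\paragraph{\underline{Reduction algorithm.}}\mbox{}\\
-- {\sf Input}: a separated $\RDP^r$-formula $\varphi$.\\
-- {\sf Output}: a formula $\psi$ of Tarski's theory in the numerical variables of
$\varphi$.
\begin{enumerate}
\item \emph{Normalization.} Compute the cases of Lemma~\ref{lem:norm}.
\item \emph{Elimination of functions.} Replace each interval problem by the
disjunction, over all choices of $E_\alpha,E_\beta$, of the formulae expressing
(C1)--(C3).
\item \emph{Assembly.} Take the disjunction of the cases, and quantify the new
numerical variables existentially.
\end{enumerate}

For finite $r$, correctness follows from Lemmas~\ref{lem:norm},
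\ref{lem:definable} and~\ref{lem:criterion}. Let $r=\infty$. A $C^\infty$ model is
a $C^\rho$ model, so its numerical values satisfy $\psi$. Conversely, if $\psi$
holds, take the $C^\infty$ solutions of Lemma~\ref{lem:criterion}. Their
derivatives of all orders agree at the nodes, so they join to a $C^\infty$ model.
Together with Tarski's theorem, this proves the main result.

\begin{theorem}\label{thm:main}
Let $1\le r\le\infty$. From a separated $\RDP^r$-formula $\varphi$ one can compute
a formula of Tarski's theory that holds for exactly those values of the numerical
variables of $\varphi$ which extend to a model. In particular, satisfiability and
validity of separated $\RDP^r$-formulae are decidable.\qed
\end{theorem}

\section{Two undecidable extensions}\label{sec:undec}

We treat two cases together:
\[
n=2,\quad\mathbb K=\mathbb C,\quad\omega=e=i;\qquad\qquad
n=3,\quad\mathbb K=\R,\quad\omega=-1,\quad e=1 .
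\]
We identify $\mathbb C$ with $\R^2$, and use the real inner product and the
coordinate norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Write $\|z\|_{\min}$ for the
least absolute value of a coordinate of $z$, and put $e_k=e\omega^k$. Below, $c$
and $C$ denote positive constants, which may change from line to line. They, and
the constants in $O(\cdot)$, are independent of all variables.

For $q\ge2$, let $u(t)=\omega^k$ on $(q^k,q^{k+1})$, $k\in\mathbb Z$. Let $F_*$ be
the $n$-fold integral of $u$ from $0$, and put $Z=tF_*'-nF_*$. Then
\begin{equation}\label{eq:scale}
F_*(qt)=\omega q^nF_*(t),\qquad Z(qt)=\omega q^nZ(t),\qquad
(F_*/t^n)'=Z/t^{n+1}.
\end{equation}
For $1\le t\le q$ and $j\ge1$, summing a geometric series gives
\[
\int_0^ts^{j-1}u(s)\,ds=\frac{t^j-b_j}{j},\qquad
b_j=\frac{(\omega-1)q^j}{\omega q^j-1}.
\]
Hence on $[1,q]$,
\begin{equation}\label{eq:explicit}
\begin{array}{lll}
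n=2: & F_*=\frac12(t^2-2b_1t+b_2), & Z=b_1t-b_2;\\[3pt]
n=3: & F_*=\frac16(t^3-3b_1t^2+3b_2t-b_3), & Z=\frac12(b_1t^2-2b_2t+b_3).
\end{array}
\end{equation}

\begin{lemma}\label{lem:extremal}
There are constants $q_1>2$ and $1<\mu_0<\mu_1$ with the following property. For
each $q\in[2,q_1]$ there are $\tau\in(1,q)$, $B>0$ and $\mu\in[\mu_0,\mu_1]$ such
that, with $\tau_k=\tau q^k$:
\begin{enumerate}
\item[(a)] $\|Z(\tau_k)\|_{\min}=0$, and
$\|Z(t)\|_{\min}\ge c\,t^n\min_k|\log(t/\tau_k)|$ for $t>0$;
\item[(b)] $\|F_*(t)\|_\infty\le Bt^n$ for $t\ge0$, and
$\langle e_k,F_*(\tau_k)\rangle=-B\tau_k^n$;
\item[(c)] the function $p(t)=(-1)^n\sum_{k\in\mathbb Z}\mu^ke_k(t-\tau_k)_+^{n-1}$
satisfies
\[
\langle p(t),u(t)-z\rangle\ge
c\,(\mu q^{n-1})^k\dist(tq^{-k},\{1,q\})\,|u(t)-z|
\]
whenever $q^k<t<q^{k+1}$ and $\|z\|_1\le1$.
\end{enumerate}
As functions of $q$, the numbers $\tau$ and $B$ and the $(n-1)$-jet of $F_*$ at $1$
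are definable in Tarski's theory.
\end{lemma}

\begin{proof}
First let $q=2$. For $n=2$ we have $Z=\frac{6+2i}5t-\frac{20+12i}{17}$ on $[1,2]$.
Its real part is positive there, and its imaginary part vanishes at $\tau=30/17$.
For $n=3$ we have $Z=\frac23t^2-\frac85t+\frac89$, whose values at $1,\frac32,2$
are $-\frac2{45},-\frac1{90},\frac{16}{45}$. So it has exactly one zero $\tau$ in
$[1,2]$, and $\frac32<\tau<2$. In both cases $\langle e,Z\rangle$ has a simple zero
at $\tau$, where it passes from negative to positive, and the coordinates of $Z$
have no other zero in $[1,q]$. These facts persist for $q$ near $2$. Compactness and
\eqref{eq:scale} give (a).

Put $B=-\langle e,F_*(\tau)\rangle/\tau^n$. Each coordinate of $F_*/t^n$ is periodic
in $\log t$. By \eqref{eq:scale}, its critical points are among the $\tau_k$, and
its critical values alternate between $-B$ and $B$. The function
$\langle e,F_*\rangle/t^n$ increases from $\tau$ to its next critical point. So
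$B>0$, and (b) follows. Definability is clear from \eqref{eq:explicit}, if $q_1$ is
chosen rational.

For $\mu>1$ the series in (c) converges, and $p(qt)=\omega\mu q^{n-1}p(t)$. So it
suffices to prove (c) for $k=0$.

\emph{Case $n=2$.} On $[\tau/q,\tau]$ we have
$p(t)=\frac t{\mu+i}-\frac\tau{\mu q+i}$. Thus
\[
\re p(1)+\im p(1)=\frac{\mu-1}{\mu^2+1}-\frac{\tau(\mu q-1)}{\mu^2q^2+1}.
\]
The right side is negative at $\mu=1$, and it is positive for large $\mu$ because
$\tau<q$. For $q$ near $2$, it therefore has a zero $\mu$ in a fixed interval
$[\mu_0,\mu_1]$ with $\mu_0>1$. Also $\im p(1)<0$, since
$(\mu^2q^2+1)/(\mu^2+1)\ge(q^2+1)/2>\tau$. So $p(1)$ is a positive multiple of
$1-i$, and $p(q)$ is a positive multiple of $1+i$.

The two functions $\re p\pm\im p$ are affine on $[1,\tau]$ and on $[\tau,q]$. On
$[1,\tau]$ they have the positive slopes $(\mu\mp1)/(\mu^2+1)$. Hence
$\re p-|\im p|\ge c\dist(t,\{1,q\})$ on $[1,q]$. If $\|z\|_1\le1$, then
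$|\im z|\le1-\re z$, and so
\[
\langle p,1-z\rangle\ge(\re p-|\im p|)(1-\re z)\ge(\re p-|\im p|)\,|1-z|/\sqrt2 .
\]

\emph{Case $n=3$.} On $[\tau/q,\tau]$ we have
\[
p(t)=\frac{t^2}{\mu+1}-\frac{2t\tau}{\mu q+1}+\frac{\tau^2}{\mu q^2+1}.
\]
At $t=1$, $q=2$, $\mu=1$, the right side equals
$\frac12-\frac23\tau+\frac15\tau^2$. This is negative for $\frac32\le\tau\le2$. As
$\mu\to\infty$, $\mu p(1)$ tends to $(1-\tau/q)^2>0$. So, as before, we can choose
$\mu\in[\mu_0,\mu_1]$ with $p(1)=0$. Moreover,
\[
p(\tau)=\frac{\tau^2\mu(q-1)^2(\mu q-1)}{(\mu+1)(\mu q+1)(\mu q^2+1)}>0,\qquad
p(\tau/q)=-\frac{p(\tau)}{\mu q^2}<0 .
\]
So $1$ is the only zero of the quadratic $p$ in $[\tau/q,\tau]$, and it is simple.
By scaling, $p$ is positive on $(1,q)$ and has simple zeros at both ends. This
gives (c).

In both cases $c$ is uniform, because the pairs $(q,\mu)$ in
$[2,q_1]\times[\mu_0,\mu_1]$ that satisfy the equation for $\mu$ form a compact
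set.
\end{proof}

\begin{definition}
Let $q\in[2,q_1]$ and $0<\eps<1$. An \emph{$\eps$-trajectory} is a map
$F\in C^{n-1}([0,1],\mathbb K)$ that has the same $(n-1)$-jet at $1$ as $F_*$, such
that $F^{(n-1)}$ is Lipschitz and
\[
\|F^{(n)}\|_1\le1\ \text{ almost everywhere},\qquad
\|F(t)\|_\infty<Bt^n+\eps\ \text{ on }[0,1].
\]
\end{definition}

\begin{lemma}\label{lem:stable}
Polynomial $\eps$-trajectories exist for all $q$ and $\eps$. There is a constant
$\theta>0$ such that every $\eps$-trajectory satisfies
$\|F-F_*\|_{C^1[0,1]}\le C\eps^\theta$.
\end{lemma}

\begin{proof}
Approximate $u$ in $L^1[0,1]$ by a continuous map into the convex set
$\{\|z\|_1\le1\}$, and then by a Bernstein polynomial of that map. Integrate $n$
times, starting at $1$ with the jet of $F_*$. By Lemma~\ref{lem:extremal}(b), a
close enough approximation gives an $\eps$-trajectory.

Let $F$ be any $\eps$-trajectory, and put $H=F-F_*$. Taylor's formula at $1$ gives
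\[
(n-1)!\,H(s)=(-1)^n\int_0^1(t-s)_+^{n-1}H^{(n)}(t)\,dt\qquad(0\le s\le1).
\]
By Lemma~\ref{lem:extremal}(b), $\langle e_k,H(\tau_k)\rangle>-\eps$ for $k<0$.
Therefore
\[
\int_0^1\langle p,u-F^{(n)}\rangle\,dt
=-(n-1)!\sum_{k<0}\mu^k\langle e_k,H(\tau_k)\rangle\le C\eps .
\]
The integrand is nonnegative by Lemma~\ref{lem:extremal}(c). Fix $\gamma$ such that
$\mu_1q^{n-1}\le q^\gamma$ for all $q\ge2$. For $0<\eta<1$, remove from $(0,1)$ the
points $t\le\eta$, and the points $t\in[q^k,q^{k+1}]$ with
$\dist(tq^{-k},\{1,q\})\le\eta$. The removed set has measure at most $3\eta$. On
the rest, the integrand is at least $c\,\eta^{\gamma+1}|H^{(n)}|$. Since
$|H^{(n)}|\le2$, we obtain
\[
\int_0^1|H^{(n)}|\le6\eta+C\eps\eta^{-\gamma-1}.
\]
Take $\theta=1/(\gamma+2)$ and $\eta=\eps^\theta$, and integrate from $1$.
\end{proof}

We now express powers, and then integers, up to a small error. Fix an integer
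$L>7/\theta$ and a sufficiently small rational $\delta_0>0$, with
$2(1+\delta_0^2)\le q_1$. For $0<\delta\le\delta_0$, every $\delta^L$-trajectory
satisfies $|tF'-nF-Z|\le\delta^7$ on $[0,1]$. Let $\mathrm{Pow}(q,\delta,y)$ state
that $\delta\le y\le1/q$ and that some $\delta^L$-trajectory $F$ satisfies
\[
\|tF'(t)-nF(t)\|_{\min}\le\delta^7\qquad\text{at }t=\tau y .
\]
If $y=q^{-k}\ge\delta$ with $k\ge1$, this holds with a polynomial $F$. Conversely,
if it holds, then $\|Z(t)\|_{\min}\le2\delta^7\le2\delta^4t^n$. By
Lemma~\ref{lem:extremal}(a),
\begin{equation}\label{eq:pow}
\log y=-k\log q+O(\delta^4)\quad\text{for an integer $k$ with }
1\le k=O(\log(1/\delta)).
\end{equation}

Let $\mathrm{Near}(x,\delta)$ state that $0<\delta\le\delta_0$, $x\ge0$,
$x^2\delta\le1$, and that for some $y_1,y_2$,
\[
\mathrm{Pow}(2,\delta,y_1)\ \wedge\ \mathrm{Pow}(2(1+\delta^2),\delta,y_2)\ \wedge\
|y_1-y_2(1+x\delta^2)|\le y_2\delta^3 .
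\]

\begin{lemma}\label{lem:near}
If $x$ is a positive integer, then $\mathrm{Near}(x,\delta)$ holds for all
sufficiently small $\delta>0$, with polynomial trajectories. There is an integer
$C_1$ such that $\mathrm{Near}(x,\delta)$ implies $|x-l|\le C_1\delta$ for some
positive integer $l$.
\end{lemma}

\begin{proof}
For the first assertion, take $y_1=2^{-x}$ and $y_2=(2(1+\delta^2))^{-x}$. The
polynomial $(1+\delta^2)^x-1-x\delta^2$ is divisible by $\delta^4$, so all the
conditions hold for small $\delta$.

For the second, $x^2\delta\le1$ gives $\log(y_1/y_2)=x\delta^2+O(\delta^3)$. Let $k$
and $l$ be the integers that \eqref{eq:pow} provides for $y_1$ and $y_2$. Then also
\[
\log(y_1/y_2)=(l-k)\log2+l\delta^2+O(\delta^3).
\]
Both $x\delta^2$ and $l\delta^2$ are $O(\delta)$. For small $\delta_0$ this forces
$k=l$, and then $x-l=O(\delta)$.
\end{proof}

\begin{theorem}\label{thm:undec}
Satisfiability over $C^r$ is undecidable for each of the following languages:
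\begin{enumerate}
\item[(a)] for $3\le r\le\infty$, $\RDF$ extended with the terms $D^2[f](t)$ and
the atoms $(D^3[f]\bowtie t)_{[0,1]}$;
\item[(b)] for $2\le r\le\infty$, $\RDF$ extended with the atoms
$(D^2[f]\bowtie t)_{[0,1]}$ and $(D^2[f\pm g]\bowtie t)_{[0,1]}$;
\item[(c)] for $1\le r\le\infty$, the set of all $\RDP^r$-formulae, separated or
not.
\end{enumerate}
Here $t$ is a numerical term and $\bowtie$ is $\le$ or $\ge$.
\end{theorem}

\begin{proof}
Each language can state that $F$ is an $\eps$-trajectory. The numbers $\tau$ and
$B$ and the jet of $F_*$ are new variables, tied to $q$ by quantifier-free
algebraic conditions. In (a) and (b), the two functions $\pm(Bt^n+\eps)$ are
specified on $[0,1]$ by their constant $n$-th derivatives and their $(n-1)$-jets at
$0$. The coordinates of $F$ are placed between them by the strict comparisons of
$\RDF$. In (a), take $n=3$ and $F=f$, with $-1\le D^3[f]\le1$. In (b), take $n=2$
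and $F=f+ig$; then $\|F''\|_1\le1$ amounts to $-1\le D^2[f\pm g]\le1$. In (c), take
$n=2$, write the two bounds as polynomial terms, and use the four atoms
$\mathrm{Convex}(\xi^2/2\pm f\pm g)_{[0,1]}$. Thus Near is expressed in each
language by a fixed formula with additional free variables. Its constants do not
depend on the input below.

By Matiyasevich's theorem \cite{Mat}, it is undecidable whether a polynomial
$\Pi\in\mathbb Z[x_1,\dots,x_s]$ has a zero in positive integers. Let $\Pi^+$ be
obtained from $\Pi$ by replacing each coefficient by its absolute value, and put
$\Lambda(x)=\sum_j(\partial_j\Pi^+)(x_1+1,\dots,x_s+1)$. Consider
\[
\Pi(x)=0\ \wedge\ C_1\delta\,(1+\Lambda(x))<1\ \wedge\
\bigwedge_{j=1}^s\mathrm{Near}(x_j,\delta),
\]
with fresh auxiliary variables for each copy of Near. By Lemma~\ref{lem:near}, a
zero of $\Pi$ in positive integers gives a model, in which all functions are
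polynomials. Conversely, a model gives positive integers $l_j$ with
$|x_j-l_j|\le C_1\delta<1$. By the mean value theorem,
$|\Pi(l)|\le C_1\delta\Lambda(x)<1$. Hence $\Pi(l)=0$.
\end{proof}

\section{Conclusions}

The decidability of $\RDF$ extends to polynomial bounds on individual functions
and their first two derivatives, over arbitrary intervals and in every class
$C^r$. The reason is that ordered functions with such bounds can be replaced by
splines with boundedly many pieces. Third derivatives, or second derivatives of
sums, can force arbitrarily many oscillations, and counting these encodes the
integers.

We have made no attempt at efficiency, and the complexity of the separated
fragment remains to be determined. Our results also leave open whether $\RDF$
stays decidable with definite integrals, or with sign conditions alone on
derivatives of order three and higher.

\end{document}
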